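# HIGHER-ORDER OPTIMALITY CONDITIONS WITH DEGENERATE EQUALITY CONSTRAINTS: A HOMOTOPY TEST AND ITS CONVERSE IN THE SEMIALGEBRAIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a necessary condition of arbitrary order for local weak minima of multiobjective problems in normed spaces with a set constraint, a cone constraint and $k$ scalar equality constraints. The data need only have Taylor expansions in the Hadamard sense at the point considered, with the equality constraints continuous. No constraint qualification is assumed. In finite dimension, when the constraint set and the cones are closed and semialgebraic, the condition is the strongest possible for this class of data: any Taylor polynomials that satisfy it belong to a problem with a strict local Pareto minimum. In that setting, for rational input, the condition is algorithmically decidable if and only if $k=1$ or $k$ is even. For nonlinear programs with $C^2$ data, we show that no algorithm decides whether given first and second derivatives can occur at a local minimum.

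**Keywords** Higher-order necessary conditions, higher-order tangent vectors, degenerate equality constraints, local weak minimum, extension problem, undecidability.

## 1 Introduction

Higher-order tangent vectors lead to necessary optimality conditions of every order (see, e.g., [7], [11], [17]). For multiobjective problems, Luu [15, Theorem 3.1] stated such a condition under the assumption that the constraint cone has nonempty interior. Equality constraints must then be placed in the constraint set, and the theorem does not say how to find the tangent vectors of that set from the derivatives of the constraints. Degenerate equality constraints have been treated by 2-regularity and $p$-regularity [3], [14], [18], by index and topological properties of quadratic maps [1], [2], and by the second-order theory of Gfrerer [10]. At order one, Halkin [12] obtained a multiplier rule for continuous data that are differentiable at a single point.

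This paper determines all that the Taylor polynomials must satisfy at a local weak minimum, for data that are differentiable at one point and for semialgebraic constraint sets and cones. There are three groups of results.

* Theorems 3.1 and 3.2 extend Luu's theorem, in normed spaces, to finitely many continuous equality constraints of arbitrary degeneracy, and strengthen its conclusion. We use Hadamard expansions, since the statement with Gâteaux expansions is false (Example 3.1).
* Theorem 4.1 is a converse in finite dimension, for closed semialgebraic sets and cones. It shows that, for our class of data, no stronger necessary condition can be expressed through derivatives of the same orders.
* Theorem 5.1 determines for which numbers of equality constraints the condition is decidable. Theorem 5.2 shows that for $C^2$ nonlinear programs the strongest second-order necessary condition is undecidable.

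Several ideas come from earlier work. Best possible second-order conditions were studied by Gfrerer [9], and semialgebraic conditions on jets at Pareto optima by Wan [20]. The link between stable zeros and extension of maps into spheres is classical. Coffman and Lebl [6] use it for isolated zeros. Franek and Krčál [8] use it to prove decidability and undecidability results for piecewise linear equations with a fixed tolerance. Their work is the closest in method to ours, and Theorem 5.1 follows its plan. The use of the relation between Euler and Pontryagin classes as a source of undecidability, in Theorem 5.2, follows Manin and Weinberger [16].

## 2 Notions and definitions

Let $X,Y,Z$ be real normed spaces and $C\subset X$. Let $Q\subsetneq Y$ and $S\subset Z$ be closed convex cones with nonempty interiors. Given $f:X\to Y$, $g:X\to Z$ and $h:X\to\mathbb R^k$ with $k\ge0$, consider Problem (MP):

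$$
\min f(x)\quad\text{s.t.}\quad x\in M:=\{x\in C:\ -g(x)\in S,\ h(x)=0\}.
$$

The case $k=0$ is the problem of [15, Section 3]. A constraint given by any closed convex cone in a finite-dimensional space, with or without interior, takes this form after splitting off the linear span of the cone. We fix $e\in\operatorname{int}Q$, $e'\in\operatorname{int}S$ and $\rho>0$ such that the open balls $B(e;\rho)$ and $B(e';\rho)$ lie in $Q$ and $S$, respectively.

A point $\bar x\in M$ is a *local weak minimum* if $f(x)-f(\bar x)\notin-\operatorname{int}Q$ for all $x\in M$ near $\bar x$. It is a *strict local Pareto minimum of order $n$* [13] if, for some $\alpha>0$ and all $x\in M$ near $\bar x$,

$$
d(f(x)-f(\bar x);-Q)\ge\alpha\|x-\bar x\|^n .
$$

We call a mapping $F$ *$n$-times Hadamard differentiable* at $\bar x$ if there are continuous symmetric $j$-linear mappings $F^{(j)}(\bar x)$, $1\le j\le n$, such that

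$$
F(\bar x+tu)=F(\bar x)+\sum_{j=1}^n\frac{t^j}{j!}F^{(j)}(\bar x)(u)^j+o(t^n)\qquad(t\downarrow0)
$$

uniformly for $u$ in each compact set. The Gâteaux notion of [15] asks for this for each fixed $u$. Fréchet differentiability of order $n$ implies both. If $\dim X<\infty$, the Hadamard notion means that the remainder is $o(\|x-\bar x\|^n)$.

Fix orders $n,m,l\ge1$. The data $(f,g,h)$ are *admissible* at $\bar x\in M$ if they are, respectively, $n$-, $m$- and $l$-times Hadamard differentiable at $\bar x$, and $h$ is continuous on $C$ near $\bar x$. Their *jet* is the triple of polynomials

$$
P_f(v)=\sum_{j=1}^n\frac{f^{(j)}(\bar x)(v)^j}{j!},\quad
P_g(v)=g(\bar x)+\sum_{j=1}^m\frac{g^{(j)}(\bar x)(v)^j}{j!},\quad
P_h(v)=\sum_{j=1}^l\frac{h^{(j)}(\bar x)(v)^j}{j!}.
$$

As in [7], [15], for $F\in\{f,g,h\}$ we denote by $H_j^F(\bar x;v_1,\dots,v_j)$ the coefficient of $t^j/j!$ in $P_F(tv_1+\dots+t^jv_j/j!)$. Thus $H_1^F=F'(\bar x)v_1$ and $H_2^F=F'(\bar x)v_2+F^{(2)}(\bar x)(v_1)^2$.

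Let $K$ be a compact metric space. Continuous maps $v_1,\dots,v_N:K\to X$ form a *family of $N$th order tangent vectors* to $C$ at $\bar x$ if there are $t_i\downarrow0$ and continuous maps $\gamma_i:K\to X$, tending uniformly to $0$, such that

$$
\bar x+t_iv_1(\xi)+\dots+\frac{t_i^N}{N!}\bigl(v_N(\xi)+\gamma_i(\xi)\bigr)\in C\qquad(\xi\in K).\tag{1}
$$

An $N$th order tangent vector in the sense of [15], together with its associated vectors, is such a family with $K$ a point. If $C=X$, all continuous maps $v_j$ qualify.

A *zero-free extension* is a continuous extension with values in $\mathbb R^k\setminus\{0\}$. For $k=0$, one exists only over the empty set. The polyhedron of a finite simplicial complex $K$ is denoted by $|K|$. We use the homotopy extension property: if $A$ is a subcomplex of $K$, whether a map on $|A|$ extends to $|K|$ depends only on its homotopy class.

## 3 Higher-order necessary optimality conditions

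For $\varepsilon,t>0$ put

$$
D(\varepsilon,t)=\{u\in X:\ \bar x+tu\in C,\ \ P_f(tu)+\varepsilon t^ne\in-Q,\ \ P_g(tu)+\varepsilon t^me'\in-S\},
$$

$$
A(\varepsilon,t)=\{u\in D(\varepsilon,t):\ \|P_h(tu)\|\ge\varepsilon t^l\}.
$$

On $D(\varepsilon,t)$ the jet predicts that $f$ decreases and that the cone constraint holds. On $A(\varepsilon,t)$ it also predicts the direction of $h$. The following condition involves only the jet and the sets $C,Q,S$.

**Condition (E)** For every compact $\Gamma\subset X$, every $\varepsilon>0$ and all sufficiently small $t>0$, the map $u\mapsto P_h(tu)$ on $A(\varepsilon,t)\cap\Gamma$ has a zero-free extension to $D(\varepsilon,t)\cap\Gamma$.

**Theorem 3.1** *If $\bar x$ is a local weak minimum of (MP) and the data are admissible at $\bar x$, then Condition (E) holds.*

**Proof** Fix $\Gamma$ and $\varepsilon$. For small $t$, the Taylor remainders of $f,g,h$ at the points $\bar x+tu$, $u\in\Gamma$, have norms less than $\rho\varepsilon t^n$, $\rho\varepsilon t^m$ and $\varepsilon t^l/2$, respectively. Hence, for $u\in D(\varepsilon,t)\cap\Gamma$,

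$$
f(\bar x+tu)-f(\bar x)\in-Q-\varepsilon t^nB(e;\rho)\subset-\operatorname{int}Q,\qquad g(\bar x+tu)\in-S .
$$

Since $\bar x$ is a local weak minimum, $h(\bar x+tu)\ne0$ for all these $u$ once $t$ is small.

Choose a continuous $\theta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. On $D(\varepsilon,t)\cap\Gamma$ define

$$
U(u)=P_h(tu)+\theta\Bigl(\frac{\|P_h(tu)\|}{\varepsilon t^l}\Bigr)\bigl(h(\bar x+tu)-P_h(tu)\bigr).
$$

This map is continuous and equals $P_h(tu)$ on $A(\varepsilon,t)\cap\Gamma$. If $\|P_h(tu)\|\le\varepsilon t^l/2$, then $U(u)=h(\bar x+tu)\ne0$. Otherwise the first summand has larger norm than the second. So $U$ has no zero. $\Box$

We next express a consequence of (E) through higher-order tangent vectors. For a family $v_1,\dots,v_N$, write $H_j^F(\xi)=H_j^F(\bar x;v_1(\xi),\dots,v_j(\xi))$.

**Theorem 3.2** *Let $\bar x$ be a local weak minimum of (MP) with admissible data, and let $N=\max\{n,m,l\}$. Let $v_1,\dots,v_N:K\to X$ be a family of $N$th order tangent vectors to $C$ at $\bar x$ such that, on $K$,*

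$$
H_j^f\in-Q\ \ (j<n),\qquad H_j^g\in-S\ \ (j<m),\qquad H_j^h=0\ \ (j<l).\tag{2}
$$

*Suppose that $H_l^h$ has no zero on a closed set $A\subset K$, and that its restriction to $A$ has no zero-free extension to $K$. Then there is $\xi\in K$ with*

$$
H_l^h(\xi)=0,\qquad \bigl(H_n^f(\xi),H_m^g(\xi)\bigr)\notin(-\operatorname{int}Q)\times(-\operatorname{int}S).
$$

**Proof** Assume that there is no such $\xi$, and put $\Theta=H_l^h/l!$. For all small $\varepsilon>0$ we have $\|\Theta\|>2\varepsilon$ on $A$, and

$$
\frac{H_n^f}{n!}+2\varepsilon e\in-Q,\qquad \frac{H_m^g}{m!}+2\varepsilon e'\in-S\qquad\text{on }K_0:=\{\|\Theta\|\le2\varepsilon\}.\tag{3}
$$

Indeed, points violating (3) as $\varepsilon\downarrow0$ would accumulate at a zero of $\Theta$. At such a zero $H_n^f\in-\operatorname{int}Q$ and $H_m^g\in-\operatorname{int}S$, so (3) holds near it for small $\varepsilon$. Fix such an $\varepsilon$.

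Write the point in (1) as $\bar x+t_iu_i(\xi)$. Since $u_i\to v_1$ uniformly, the set $\Gamma=v_1(K)\cup\bigcup_iu_i(K)$ is compact. Uniformly on $K$,

$$
P_f(t_iu_i)=\sum_{j=1}^n\frac{t_i^j}{j!}H_j^f+o(t_i^n),
$$

and there are corresponding expansions of $P_g-g(\bar x)$ and $P_h$. By (2), (3) and $g(\bar x)\in-S$, for large $i$ we get

$$
u_i(K_0)\subset D(\varepsilon,t_i),\qquad \|t_i^{-l}P_h(t_iu_i)-\Theta\|<\varepsilon\ \text{ on }K .
$$

Fix a large $i$, and let $U$ be the extension given by Theorem 3.1 for $\Gamma,\varepsilon,t_i$. Define $V=t_i^{-l}U\circ u_i$ on $K_0$, and $V=t_i^{-l}P_h(t_iu_i)$ on $K_1:=\{\|\Theta\|\ge2\varepsilon\}$. The two definitions agree on $K_0\cap K_1$, because $u_i$ maps this set into $A(\varepsilon,t_i)$. Thus $V$ is continuous and has no zero. On $K_1$, the segment from $V$ to $\Theta$ avoids $0$.

Take a continuous $\theta:K\to[0,1]$ equal to $0$ on $K_0$ and to $1$ on $A$. Then $V+\theta(\Theta-V)$ is a zero-free extension of $\Theta|_A$, a contradiction. $\Box$

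**Remark 3.1** (a) Take $k=0$, $l=1$, $m\le n$, $K$ a point and $A=\emptyset$. Then Theorem 3.2 is [15, Theorem 3.1] for Hadamard differentiable data, with $H_j^f=0$ relaxed to $H_j^f\in-Q$.

(b) Condition (E) is strictly stronger even for $k=0$. Let $C=X=\mathbb R$, $Q=\mathbb R^2_+$, $f(x)=(-x,-x^2)$ and $\bar x=0$, with no cone constraint. The equations $H_j^f=0$ for $j<n$ force $v_1=\dots=v_{n-1}=0$, and then the second component of $H_n^f$ vanishes. So the test of [15] is passed at every order. But (E) fails for $n=2$, since $1\in D(\frac12,t)$ for small $t$ when $e=(1,1)$.

(c) Let $C=X$, $n=m=1$, $l=2$ and $k\ge1$. Suppose that $h'(\bar x)v=0$, $H_2^h(\bar x;v,w)=0$, and that the 2-regularity condition

$$
h'(\bar x)X+h^{(2)}(\bar x)(v,\ker h'(\bar x))=\mathbb R^k
$$

holds. Then $H_2^h$ is a submersion on $\ker h'(\bar x)\times X$ at $(v,w)$. Let $K$ be a small $k$-dimensional ball centred at $(v,w)$ that it maps diffeomorphically onto its image, and let $A=\partial K$. The degree is $\pm1$, so Theorem 3.2 gives $(f'(\bar x)v,g'(\bar x)v)\notin(-\operatorname{int}Q)\times(-\operatorname{int}S)$. This is a primal condition of the type in [3].

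**Example 3.1** Gâteaux differentiability is not enough, even for continuous data and $k=0$. Let $\chi$ be a smooth function supported in $[\frac12,2]$ with $\chi(1)=1$. Take $Q=S=\mathbb R_+$, $C=\{x\in\mathbb R^2:x_2=x_1^2\}$, $g(x)=-x_1$, and

$$
f(x)=x_1^n\bigl(\chi(x_2/x_1^2)-1\bigr)\quad(x_1\ne0),\qquad f(0,x_2)=0 .
$$

Since $f=0$ on $C$, the origin is a minimum. On each line through $0$, $f$ equals $-x_1^n$ near $0$, so $f$ is $n$-times Gâteaux differentiable there. The tangent vectors of the arc $(t,t^2)$ give $H_1^g=-1$, $H_j^f=0$ for $j<n$, and $H_n^f=-n!<0$.

## 4 A converse to the necessary conditions

From now on $X,Y,Z$ are Euclidean spaces, $C,Q,S$ are closed semialgebraic sets, and $\bar x=0\in C$. A *jet* is any triple $J=(P_f,P_g,P_h)$ of polynomial maps of degrees at most $n,m,l$ with $P_f(0)=0$, $P_g(0)\in-S$ and $P_h(0)=0$.

For $\omega=(\varepsilon,t)$, let $D_\omega$ and $A_\omega$ be the intersections of $D(\varepsilon,t)$ and $A(\varepsilon,t)$ with the unit sphere of $X$. For an integer $\nu\ge2$ put

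$$
\Omega_\nu=\{(\varepsilon,t):\ 0<\varepsilon<1/\nu,\ \ 0<t\le\varepsilon^\nu\}.
$$

We use two theorems, both valid over every real closed field.

* *Hardt's theorem* [4, Theorem 9.3.2]. The target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is semialgebraically trivial over each piece, compatibly with finitely many given semialgebraic subsets of the source.
* *Triangulation* [4, Theorem 9.2.1]. A compact semialgebraic set has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices.

The following lemma attaches a single finite extension problem to $J$.

**Lemma 4.1** *There are $\nu\ge2$, a finite simplicial pair $(K,A)$, possibly empty, and a semialgebraic homeomorphism*

$$
|K|\times\Omega_\nu\to\{(u,\omega):\omega\in\Omega_\nu,\ u\in D_\omega\},\qquad(\xi,\omega)\mapsto(\Phi(\xi,\omega),\omega),
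$$

*such that $\Phi(|A|,\omega)=A_\omega$ and the sign vector of $P_h(t\Phi(\xi,\omega))$ depends only on the open simplex containing $\xi$.*

*Let $s:|A|\to\mathbb R^k$ send the barycentre of each simplex to this sign vector and be affine on the simplices of the barycentric subdivision. Then*

$$
\langle s(\xi),P_h(t\Phi(\xi,\omega))\rangle>0\qquad(\xi\in|A|,\ \omega=(\varepsilon,t)\in\Omega_\nu).\tag{4}
$$

**Proof** Apply Hardt's theorem to the projection of $\{(u,\omega):u\in D_\omega\}$ to $(0,\infty)^2$. As subsets take $\{u\in A_\omega\}$ and the sets on which $P_h(tu)$ has a given sign vector. By cylindrical decomposition, one piece of the partition contains a set $\{0<\varepsilon<\varepsilon_0,\ 0<t<\tau(\varepsilon)\}$ with $\tau$ positive and semialgebraic. Such a function exceeds some power of $\varepsilon$ near $0$, so this piece contains $\Omega_\nu$ for large $\nu$. Triangulating one fibre, compatibly with the subsets, gives $K$, $A$ and $\Phi$.

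Let $\xi$ lie in an open simplex $\sigma$ of $A$. The sign vector of $\sigma$ is nonzero. By continuity, each coordinate of the sign vector of a face of $\sigma$ is either zero or equal to the corresponding coordinate for $\sigma$. The point $\xi$ is a convex combination of the barycentres of a chain of faces of $\sigma$, with positive weight on the barycentre of $\sigma$. Hence $s(\xi)$ has the same sign vector as $P_h(t\Phi(\xi,\omega))$, which gives (4). $\Box$

**Theorem 4.1** *Let $X,Y,Z$ be finite-dimensional, and let $C,Q,S$ be closed and semialgebraic. For a jet $J$, the following are equivalent:*

(i) *$J$ is the jet of admissible data for which $0$ is a local weak minimum of (MP);*

(ii) *$J$ satisfies Condition (E);*

(iii) *the map $s$ of Lemma 4.1 has a zero-free extension to $|K|$;*

(iv) *$J$ is the jet of admissible data, continuous on $X$ and of class $C^\infty$ on $X\setminus\{0\}$, for which $0$ is a strict local Pareto minimum of order $n+1$.*

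*For fixed $C,Q,S,k,n,m,l$, the jets with these properties form a semialgebraic set.*

**Proof** The implication (iv) ⇒ (i) is clear, and (i) ⇒ (ii) is Theorem 3.1.

(ii) ⇒ (iii). Apply (E) with $\Gamma$ the unit sphere, $\varepsilon<1/\nu$ and $t$ small. By (4), $s$ is homotopic to $P_h(t\Phi(\cdot,\omega))|_{|A|}$ in $\mathbb R^k\setminus\{0\}$. The latter map extends to $|K|$, so $s$ does too.

(iii) ⇒ (iv). Put $\eta=1/\nu$, fix $0<\delta<\nu^{-\nu}$, and let

$$
D^*=\{x\in C:\ 0<\|x\|\le\delta,\ \ P_f(x)+\|x\|^{n+\eta}e\in-Q,\ \ P_g(x)+\|x\|^{m+\eta}e'\in-S\}.
$$

For $x\in D^*$, the point $\omega=(\|x\|^\eta,\|x\|)$ lies in $\Omega_\nu$, and $x/\|x\|\in D_\omega$. Hence $x/\|x\|=\Phi(\xi(x),\omega)$ for a continuous map $\xi:D^*\to|K|$. Let $\tilde s$ be a zero-free extension of $s$, and put $U(x)=\tilde s(\xi(x))/\|\tilde s(\xi(x))\|$. Then

$$
\langle U(x),P_h(x)\rangle>-\|x\|^{l+\eta}\qquad(x\in D^*).\tag{5}
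$$

Indeed, if $\xi(x)\in|A|$, this follows from (4). Otherwise $\|P_h(x)\|<\|x\|^{l+\eta}$.

The set $D^*$ is closed in $X\setminus\{0\}$. By Tietze's theorem and smooth approximation, there is a bounded $C^\infty$ map $\tilde U:X\setminus\{0\}\to\mathbb R^k$ with $\|\tilde U-U\|\le\frac14$ on $D^*$. Define

$$
f(x)=P_f(x)+2\|x\|^{n+\eta}e,\quad g(x)=P_g(x)+\|x\|^{m+\eta}e',\quad h(x)=P_h(x)+2\|x\|^{l+\eta}\tilde U(x),
$$

with $h(0)=0$. These data have the jet $J$ and the regularity required in (iv). By (5), $\langle U,h\rangle>\frac12\|x\|^{l+\eta}$ on $D^*$. So $D^*$ contains no feasible point. (For $k=0$, (iii) says that $K$ is empty, and then so is $D^*$.)

Let $x$ be feasible with $0<\|x\|\le\delta$. Since $x\in C$, $g(x)\in-S$ and $x\notin D^*$, we have $f(x)-\|x\|^{n+\eta}e\notin-Q$. As $B(e;\rho)\subset Q$, this gives

$$
d(f(x);-Q)\ge\rho\|x\|^{n+\eta}\ge\rho\|x\|^{n+1},
$$

which proves (iv).

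For the last assertion, call $(J,\varepsilon,t)$ *good* if $P_h(t\,\cdot)$ has a zero-free extension from $A_\omega$ to $D_\omega$. Apply Hardt's theorem as in Lemma 4.1, with the coefficients of $J$ as further parameters. Over each piece, goodness is decided by one map $s$, so the good triples form a semialgebraic set. The first-order statement "for every $\varepsilon>0$, the triple $(J,\varepsilon,t)$ is good for all small $t$" follows from (ii) and implies (iii). The Tarski–Seidenberg theorem completes the proof. $\Box$

Thus every condition on the jet that is necessary for all admissible data follows from (E). The theorem does not assert that $0$ is a minimum for all data with the jet $J$.

## 5 Decidability of higher-order optimality conditions

The *extension problem* for a fixed triangulated sphere $T$ of dimension $j$ is the following. Given a finite simplicial pair $(K,A)$ and a simplicial map $\varphi:A\to T$, decide whether $\varphi$ extends to a continuous map $|K|\to|T|$. We use these facts.

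* For even $j\ge2$ the problem is undecidable [5, Theorem 1.1].
* For odd $j\ge3$ it is decidable [19].
* For $j=0$ it is decided by computing connected components. For $j=1$ it is decided by testing whether the class of $\varphi$ lies in the image of $H^1(K;\mathbb Z)\to H^1(A;\mathbb Z)$.

By subdivision and simplicial approximation, the choice of triangulation $T$ does not matter.

Given an instance, form a complex $K_\varphi$ from the disjoint union of $K$ and $T$ by adding the simplices $\sigma\cup\varphi(\sigma)$, $\sigma\in A$, and their faces. Let $L$ be the subcomplex formed by $T$ and these simplices. Let $r:L\to T$ be the simplicial map equal to $\varphi$ on $A$ and to the identity on $T$. Then:

**(R1)** If $\varphi$ extends to $|K|$, then $r$ extends to a continuous map $|K_\varphi|\to|T|$.

**(R2)** If a continuous map $U:|K_\varphi|\to|T|$ restricts to a homotopy equivalence of $|T|$, then $\varphi$ extends to $|K|$.

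Property (R1) follows by gluing along $K\cap L=A$. For (R2), the inclusion of $|A|$ in $|K_\varphi|$ is homotopic to $\varphi$ along segments. So the composition of $U$ with a homotopy inverse of $U|_{|T|}$ is homotopic to $\varphi$ on $|A|$.

**Theorem 5.1** *Fix $k$. Consider the problem of deciding Condition (E) in the setting of Section 4, where $J$ and the semialgebraic sets $C,Q,S$ are given with rational coefficients, and the dimensions and orders are part of the input.*

(i) *If $k=1$ or $k$ is even, the problem is decidable.*

(ii) *If $k\ge3$ is odd, it is undecidable. This remains true for any fixed orders, with a scalar objective, no cone constraint, $P_f$ and $P_h$ linear, and $C$ a union of faces of the nonnegative orthant.*

**Proof** (i) By Tarski's decision procedure we can find rational $e,e'$. Lemma 4.1 holds over the real algebraic numbers, so $\Phi$ can be defined by a first-order formula with rational coefficients. Enumerate all candidates consisting of $\nu$, a pair $(K,A)$, sign vectors for the simplices, and a formula for $\Phi$. For each candidate, the first assertion of Lemma 4.1 is a first-order sentence and can be checked. The search terminates and yields $s$.

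For $k=0$, test whether $K$ is empty. For $k\ge1$, the nonzero sign vectors are the barycentres of the proper faces of $[-1,1]^k$. Hence $s$ is a simplicial map from the barycentric subdivision of $A$ to that of $\partial[-1,1]^k$. By Theorem 4.1, (E) is equivalent to an instance of the extension problem with $j=k-1$, and $j$ is zero or odd.

(ii) Let $T$ be the boundary of the unit ball of $\|\cdot\|_1$ in $\mathbb R^k$, with the signed coordinate vectors as vertices. Given an instance $\varphi$, let $V$ be the vertex set of $K_\varphi$, and realize $|K_\varphi|$ in the standard simplex of $X=\mathbb R^V$. Let $C$ be the cone over $|K_\varphi|$, let $Q=\mathbb R_+$, and put

$$
P_f(x)=-\sum_{v\in V}x_v,\qquad P_h(x)=\sum_{v\text{ vertex of }T}x_v\,v .
$$

We show that $\varphi$ extends if and only if Theorem 4.1(i) holds.

Suppose that $\varphi$ extends, and extend $r$ by (R1). By the Weierstrass theorem there is a polynomial map $\psi$ with $\|\psi-r\|_1<1$ on $|K_\varphi|$. Multiplying its terms by powers of $\sum x_v$, we make it homogeneous of degree greater than $l$. Put $f=P_f$ and $h=P_h+\psi$, and let $x\in C\setminus\{0\}$.

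If the support of $x$ contains no vertex of $T$, then $h(x)=\psi(x)\ne0$. Otherwise the support is a simplex $\tau$ of $L$. Choose $c\in\{-1,1\}^k$ with $\langle c,\cdot\rangle=1$ on the face $r(\tau)$ of $T$. Then $\langle c,P_h(x)\rangle>0$ and $\langle c,\psi(x)\rangle>0$, so again $h(x)\ne0$. Thus $0$ is the only feasible point, and it is a minimum.

Conversely, suppose that admissible data with this jet have a local minimum at $0$. For small $t>0$ we have $f(t\xi)<f(0)$ on $|K_\varphi|$, so $h(t\xi)\ne0$ there. On $|T|$, the map $\xi\mapsto h(t\xi)/t$ tends uniformly to the identity. Hence (R2) applies to $U(\xi)=h(t\xi)/\|h(t\xi)\|_1$. $\Box$

The next result concerns smooth nonlinear programs without a set constraint.

**Theorem 5.2** *There is an even number $k_0$ for which the following problem is undecidable. Given a quadratic form $P_f$, a linear map $P_g$ and a homogeneous quadratic map $P_h$ with values in $\mathbb R^{k_0}$, all with rational coefficients, decide whether they are the second-order Taylor polynomials at $0$ of $C^2$ maps $f,g,h$ such that $0$ is a local minimum of*

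$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0 .
$$

*The same holds with $C^2$ replaced by $C^\infty$, real analytic or polynomial.*

**Proof** We reduce from the extension problem for the 2-sphere. Let $\mathrm{Sym}_p$ be the space of real symmetric $p\times p$ matrices with the Frobenius norm. Write $|\Lambda|=(\Lambda^2)^{1/2}$. The *negative space* of $\Lambda$ is the sum of its eigenspaces with negative eigenvalues.

*Step 1: a fixed vector bundle.* Consider the real rank-three bundle $E_0=\mathbb R\oplus\mathcal O(2)$ over $\mathbb{CP}^2$. Identify $\mathbb{CP}^1$ with the unit sphere $\mathbb S^2\subset\mathbb R^3$. Over $\mathbb{CP}^1$ we have $E_0=\mathbb R\oplus T\mathbb S^2$. The map $(c,v)\mapsto c\xi+v$, in the fibre over $\xi$, trivializes this bundle and turns the section $(1,0)$ into the identity of $\mathbb S^2$.

Extend this trivialization to a bundle homomorphism $E_0\to\mathbb R^3$ over $\mathbb{CP}^2$. Append a fibrewise injective homomorphism $E_0\to\mathbb R^{p-3}$ multiplied by the distance to $\mathbb{CP}^1$, where $p$ is large and divisible by $4$. This makes $E_0$ a subbundle of $\mathbb{CP}^2\times\mathbb R^p$ with constant fibre $\mathbb R^3\times\{0\}$ over $\mathbb{CP}^1$. Let $\Lambda_0(\xi)$ be the orthogonal reflection whose negative space is the fibre over $\xi$.

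Choose a fine triangulation $G$ of $\mathbb{CP}^2$ in which $\mathbb{CP}^1$ is a subcomplex $T$. Choose $\Lambda:|G|\to\mathrm{Sym}_p$ affine on simplices, rational at the vertices, and equal to the constant $\Lambda_0$ on $|T|$. Take it so close to $\Lambda_0$ that orthogonal projection identifies $E_0$ with the bundle of negative spaces of $\Lambda$, and

$$
\bigl\|\,|\Lambda|-I\,\bigr\|\le\tfrac14 .\tag{6}
$$

These objects do not depend on the instance.

*Step 2: from extensions to sections.* Given $\varphi:A\to T$, glue $K_\varphi$ and $G$ along $T$ to get a complex $K^*$. Extend $\Lambda$ over $|K_\varphi|$ by its constant value on $|T|$. Let $E$ be the bundle of negative spaces of $\Lambda$. We claim that $\varphi$ extends if and only if $E$ has a nowhere vanishing section over $|K^*|$.

If $\varphi$ extends, use (R1) over $|K_\varphi|$ and the section $(1,0)$ over $|G|$. Conversely, take a nowhere vanishing section. Over $|K_\varphi|$, it normalizes to a map $U$ into $\mathbb S^2$. Over $\mathbb{CP}^2$, it splits $E_0$ as $\mathbb R\oplus E'$ with $E'$ an oriented plane bundle. Let $a$ generate $H^2(\mathbb{CP}^2;\mathbb Z)$. The Euler class of $E'$ satisfies

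$$
\operatorname{eu}(E')^2=p_1(E_0)=4a^2,
$$

so it equals $\pm2a$. Over $\mathbb{CP}^1$, the bundle $E'$ is isomorphic to $U^*T\mathbb S^2$, whose Euler number is $2\deg(U|_{|T|})$. Hence this degree is $\pm1$, and (R2) proves the claim.

*Step 3: the jet.* Replace $K^*$ by its barycentric subdivision. A set of vertices is then a simplex whenever each pair in it is an edge. Let $V$ be the vertex set, and realize $|K^*|$ in the standard simplex $\Delta\subset\mathbb R^V$. The map $\Lambda$ extends to a rational linear map $\mathbb R^V\to\mathrm{Sym}_p$. Put

$$
\lambda(u)=\sum_iu_i,\qquad q(u)=\sum u_iu_j,\qquad\gamma=\frac1{8|V|},\qquad\Delta_0=\{u\in\Delta:q(u)\le\gamma^2\},
$$

where the sum in $q$ runs over the pairs of distinct vertices that are not edges.

For $u\in\Delta_0$, the set $\{i:u_i>\gamma\}$ is a nonempty simplex. Normalizing the vector $(\max\{u_i-\gamma,0\})_i$ therefore gives a continuous map $\pi:\Delta_0\to|K^*|$ with $\|\pi(u)-u\|_1\le2|V|\gamma=\frac14$. By (6), the eigenvalues of $\Lambda$ on $|K^*|$, and in particular at the vertices, have moduli in $[\frac34,\frac54]$. So $\Lambda$ is invertible on the segment from $u$ to $\pi(u)$. The negative spaces of $\Lambda$ thus form a bundle over $\Delta_0$ isomorphic to $\pi^*E$.

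For $x=(u,y,w)\in\mathbb R^V\times\mathrm{Sym}_p\times\mathbb R^p$ define

$$
P_f(x)=\gamma^{-2}q(u)+\|y-\lambda(u)I\|^2+\|w\|^2-\tfrac14\lambda(u)^2,
$$

$$
P_g(x)=-u,\qquad P_h(x)=\bigl(y^2-\Lambda(u)^2,\ (y+\Lambda(u))w\bigr)\in\mathrm{Sym}_p\times\mathbb R^p .
$$

These polynomials are computable from the instance, and $k_0=p(p+3)/2$ is even.

*Step 4: a section gives polynomial data with a minimum.* Suppose that $E$ has a nowhere vanishing section. By Step 3, so does the bundle of negative spaces over $\Delta_0$. By approximation and homogenization, there is a homogeneous polynomial map $\psi:\mathbb R^V\to\mathbb R^p$ of degree at least $3$ such that, for every $u\in\Delta_0$, the projection of $\psi(u)$ onto the negative space of $\Lambda(u)$ is nonzero. Take $f=P_f$, $g=P_g$ and $h=P_h+(0,\psi(u))$.

Let $x$ be feasible with $f(x)\le0$. Then $u\ge0$, so $q(u)\ge0$. Suppose that $\lambda(u)>0$. Then $u/\lambda(u)\in\Delta_0$ and $\|y-\lambda(u)I\|\le\lambda(u)/2$, so $y$ is positive definite. The first equation gives $y=|\Lambda(u)|$. Hence $(y+\Lambda(u))w$ is orthogonal to the negative space of $\Lambda(u)$, and the second equation fails. Therefore $\lambda(u)=0$, and $f(x)\le0$ forces $x=0$. So $0$ is a strict minimum.

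*Step 5: $C^2$ data with a minimum give a section.* Suppose that $C^2$ data with this jet have a local minimum at $0$. For $\xi\in|K^*|$, (6) gives $P_f(\xi,|\Lambda(\xi)|,0)\le\frac1{16}-\frac14<0$. Let $b$ be the barycentre of $\Delta$, and put $u(\xi)=(1-\beta)\xi+\beta b$ and $\Lambda_\xi=\Lambda(u(\xi))$. Fix $\beta>0$ so small that the negative spaces of $\Lambda_\xi$ form a bundle isomorphic to $E$, each $\Lambda_\xi$ is invertible, and

$$
P_f<0,\quad P_g<0\qquad\text{at all points }(u(\xi),|\Lambda_\xi|,0).\tag{7}
$$

Let $\Pi_\xi$ be the orthogonal projection onto the negative space of $\Lambda_\xi$.

Put $(h_t^1,h_t^2)(x)=h(tx)/t^2$ for $t>0$, and $(h_0^1,h_0^2)=P_h$. Since $h$ is $C^2$ with $h(0)=0$ and $h'(0)=0$, this map and its $x$-derivative are jointly continuous in $(x,t)$ up to $t=0$. Consider the system

$$
h_t^1(u(\xi),y,w)=0,\qquad(I-\Pi_\xi)\,h_t^2(u(\xi),y,w)+\Pi_\xi w=0\tag{8}
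$$

in the unknowns $(y,w)$. For $t=0$ it has the solution $(|\Lambda_\xi|,0)$. Its derivative there is

$$
(y',w')\mapsto\bigl(|\Lambda_\xi|y'+y'|\Lambda_\xi|,\ \ 2\Lambda_\xi(I-\Pi_\xi)w'+\Pi_\xi w'\bigr),
$$

which is invertible because $|\Lambda_\xi|$ is positive definite. By the implicit function theorem with the compact parameter set $|K^*|$, for small $t$ system (8) has a solution $(y_t(\xi),w_t(\xi))$ that is continuous in $\xi$ and tends uniformly to $(|\Lambda_\xi|,0)$ as $t\downarrow0$.

Put $x_t(\xi)=(u(\xi),y_t(\xi),w_t(\xi))$, and fix a small $t>0$. By (7), $f<0$ and $g<0$ at $tx_t(\xi)$, so local minimality gives $h(tx_t(\xi))\ne0$. By (8), $h_t^1(x_t(\xi))=0$ and $(I-\Pi_\xi)h_t^2(x_t(\xi))=0$. Hence $\xi\mapsto h_t^2(x_t(\xi))$ is a nowhere vanishing section of a bundle isomorphic to $E$.

By Steps 2, 4 and 5, for each of the four classes of data the answer is positive exactly when $\varphi$ extends. $\Box$

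**Remark 5.1** Since $k_0$ is even, Condition (E) is decidable for the jets of Theorem 5.2. So some of these jets satisfy (E) but belong to no $C^2$ problem with a local minimum at $0$. The data in Theorem 4.1(iv) therefore cannot in general be taken of class $C^2$ near $0$.

Our last example shows Theorem 3.2 at work where the regularity assumption of Remark 3.1(c) fails in every feasible direction.

**Example 5.1** Let $C=X=\mathbb R\times\mathbb C^2$ and $Q=\mathbb R_+$, with no cone constraint. For $x=(a,z)$ suppose that

$$
f(x)=-a+o(\|x\|),\qquad h(x)=\mathcal H(z)+o(\|x\|^2),\qquad \mathcal H(z)=(|z_1|^2-|z_2|^2,\ 2z_1\bar z_2)\in\mathbb R^3,
$$

with $h$ continuous.

The zeros of $P_h$ are the vectors $v=(a,0)$. For these, $h^{(2)}(0)(v,\cdot)=0$, so none of them is 2-regular. Every nonzero linear combination of the components of $P_h$ has negative index $2$, which is less than the corank $3$ of $h'(0)$. So solvability criteria that require the index to be at least the corank do not apply. The Hopf map $\mathcal H:\mathbb S^3\to\mathbb S^2$ is also zero on reduced homology.

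Now let $K$ be the unit ball of $\mathbb C^2$, $A=\mathbb S^3$, $v_1(\xi)=(1,\xi)$ and $v_2=0$. Then $H_1^f=-1$, $H_1^h=0$ and $H_2^h=2\mathcal H(\xi)$. The Hopf map is not null-homotopic, so $H_2^h|_A$ has no zero-free extension to $K$. By Theorem 3.2, the origin is not a local minimum, whatever the remainders are.
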